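\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\DL}{\mathcal{DL}_{\D}^{4,\times}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\dl}[1]{\mathcal{#1}}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\lk}{\mathrm{lk}}
\newcommand{\cnt}{\mathrm{cnt}}

\title{Higher order conjunctive query answering in a common extension of $\DL$ and $\dl{SROIQ}(\D)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study Higher Order Conjunctive Query Answering (HOCQA), which Cantone, Nicolosi-Asmundo, and Santamaria solved in double-exponential time for the description logic $\DL$. That logic has arbitrary role chains and Boolean role operators, but cannot generate new individuals. We prove decidability for a logic containing both $\DL$ and $\dl{SROIQ}(\D)$, under an effectiveness condition on data types that is also necessary. The two components share concepts, individuals, and data. Their abstract roles are distinct, but a role of the first may be included in any role of the second that does not lie below a disjointness or asymmetry axiom.

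When the data types are effective in polynomial time, or are left uninterpreted, we determine the complexity of the decision version of HOCQA. It is NP-complete for $\DL$ itself. It is complete for NEXPTIME, N2EXPTIME, and N3EXPTIME when the second component is $\dl{SHOI}$, $\dl{SHOIQ}$, and $\dl{SROIQ}$, respectively. Role inclusions in the opposite direction, or into roles declared disjoint, make it undecidable.
\end{abstract}

\section{Introduction}

The decidable set-theoretic fragment $\mathsf{4LQS^R}$ \cite{CN13} has given rise to description logics with very liberal role constructs. The first of them appeared in \cite{CLNS15}, where consistency was shown to be decidable, and NP-complete under syntactic restrictions. Its extension $\DL$ was introduced in \cite{CNS16}. In $\DL$, role chains need not be regular, roles are closed under Boolean operations, and every role may be counted. In exchange, existential and minimum cardinality restrictions are confined to the left-hand side of inclusions. Thus $\DL$ is incomparable with $\dl{SROIQ}(\D)$ \cite{HKS06,MH08}, the logic underlying OWL~2.

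In \cite{CNS17}, Cantone, Nicolosi-Asmundo, and Santamaria defined the HOCQA problem, whose queries have variables for individuals, concepts, and roles, and which subsumes the usual ABox reasoning tasks. Their main theorem states that HOCQA is decidable for $\DL$. Their KE-tableau procedure takes double-exponential time, and exponential time in the absence of role chains and cardinality restrictions. The calculus was later made faster in practice \cite{CNS18}, but we know of no better worst-case bound.

In this paper we extend that theorem to a logic $\Lg+\DL$, in which a $\DL$-knowledge base is joined with a knowledge base of a sublogic $\Lg$ of $\dl{SROIQ}$. The $\DL$-axioms apply to all elements, including the possibly infinitely many generated by $\Lg$. Each component has its own abstract roles, and an inclusion $R\sqsubseteq S$ may lead from a role $R$ of $\DL$ to a role $S$ of $\Lg$, provided $S$ does not lie below a disjointness or asymmetry axiom. We show that HOCQA is decidable for every effective data type map. For polynomial data type maps (see Section~\ref{sec:dl}), its decision version is complete for the following classes.
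\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
$\DL$ & NP\\
$\Lg+\DL$, with $\dl{ALC}\subseteq\Lg\subseteq\dl{SHOI}$ & NEXPTIME\\
$\Lg+\DL$, with $\dl{ALCIF}\subseteq\Lg\subseteq\dl{SHOIQ}$ & N2EXPTIME\\
$\Lg+\DL$, with $\dl{SRIF}\subseteq\Lg\subseteq\dl{SROIQ}$ & N3EXPTIME\\
\hline
\end{tabular}
\end{center}
Consistency is NEXPTIME-complete for $\dl{SHOIQ}$ \cite{Tob00,PH05} and N2EXPTIME-complete for $\dl{SROIQ}$ \cite{Kaz08}. In both cases, therefore, adding an NP-complete logic costs a full exponential. We also prove that neither restriction on the inclusions $R\sqsubseteq S$ can be dropped.

The closest earlier results concern combinations of first-order theories. Wies, Piskac, and Kuncak \cite{WPK09} combine Bernays--Sch\"onfinkel--Ramsey sentences with two-variable logic with counting when only sets are shared. Chocron, Fontaine, and Ringeissen \cite{CFR14} give a related method for theories sharing only unary predicates. Decidability without data and without inclusions $R\sqsubseteq S$ should essentially be credited to these works. What is new here is the sharing of binary information, which interacts with the cardinality restrictions of $\Lg$, and the matching upper and lower bounds. Other decidable combinations of rules and description logics confine the rules to named individuals \cite{MSS05} or to predicates of bounded size \cite{LS21}, or restrict their shape \cite{AB15}. The first row of the table is the easiest: apart from data types, it uses the guess-and-check argument known from fixed-domain reasoning \cite{GRS16}.

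\section{Preliminaries}

\subsection{The logic $\DL$}\label{sec:dl}

A \emph{data type map} $\D$ provides a finite nonempty set of data types, which denote nonempty pairwise disjoint sets. Each data type has facets, denoting subsets of it, and constants, denoting members of it. Let $V$ be the union of the data types. We call data types, facets, and singletons $\{e\}$ of constants \emph{data symbols}. A \emph{data type term} $t$ is a Boolean combination of data symbols. Concept, abstract role, and concrete role terms are given by
\begin{align*}
C&::=A\mid\top\mid\bot\mid\neg C\mid C\sqcup C\mid C\sqcap C\mid\{a\}\mid\exists R.\mathit{Self}\mid\exists R.\{a\}\mid\exists P.\{e\},\\
R&::=R_0\mid U\mid R^-\mid\neg R\mid R\sqcup R\mid R\sqcap R\mid R_{C|}\mid R_{|C}\mid R_{C|C}\mid id(C)\mid C\times C,\\
P&::=T\mid\neg P\mid P\sqcup P\mid P\sqcap P\mid P_{C|}\mid P_{|t}\mid P_{C|t},
\end{align*}
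where $A,a,R_0,T$ are names, $U$ is the universal role, and subscripts restrict the domain and the range. A \emph{$\DL$-knowledge base} is a finite set of statements of the following kinds:
\begin{itemize}
\item[-] inclusions and equivalences between two terms of the same sort;
\item[-] $R_1\dots R_n\sqsubseteq R$, $\nm{Sym}(R)$, $\nm{Asym}(R)$, $\nm{Ref}(R)$, $\nm{Irref}(R)$, $\nm{Tra}(R)$, and $\nm{Dis}$ and $\nm{Fun}$ for abstract or concrete role terms;
\item[-] $C\sqsubseteq\forall R.C'$, $\exists R.C'\sqsubseteq C$, ${\geq_n}R.C'\sqsubseteq C$, $C\sqsubseteq{\leq_n}R.C'$, and the same with $P,t$ in place of $R,C'$;
\item[-] $a:C$, $(a,a'):R$, $(a,e):P$, $e:t$, $a=a'$, $a\neq a'$.
\end{itemize}
Numbers are written in binary. An interpretation $\I$ has a nonempty abstract domain $\Delta^\I$ and a data domain $\Delta_\D\supseteq V$ disjoint from it. All constructs have their usual meaning \cite[Table~1]{CNS17}. In particular, $\neg t$ and $\neg P$ are complements in $\Delta_\D$ and in $\Delta^\I\times\Delta_\D$.

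Let $\Gamma$ be a finite set of data symbols containing all data types. It divides a data domain into \emph{regions}, the nonempty classes of values that belong to the same symbols of $\Gamma$. The \emph{$(\Gamma,b)$-table} of the domain lists, for each region, the symbols containing it and the minimum of its size and $b$. We call $\D$ \emph{effective} if the $(\Gamma,b)$-table of $V$ is computable from $\Gamma$ and $b$, and \emph{polynomial} if it is computable in polynomial time. For instance, integers and rationals with interval facets form a polynomial map.

The translation in \cite{CNS17} does not consult the actual denotations of the data symbols. To cover that reading too, we say that data types are \emph{uninterpreted} if each interpretation may choose these denotations, subject to the requirements in the definition of a data type map.

\subsection{The logic $\Lg+\DL$}

We assume familiarity with $\dl{SROIQ}$ and its sublogics \cite{HKS06}. Recall that its role inclusions must be regular, and that only simple roles may occur in cardinality restrictions, in $\mathit{Self}$ concepts, and in $\nm{Dis}$, $\nm{Asym}$, and $\nm{Irref}$. The letter $\dl F$ means that functionality is the only form of counting. We read $\nm{Sym}(S)$, $\nm{Tra}(S)$, and $\nm{Asym}(S)$ as $S^-\sqsubseteq S$, $SS\sqsubseteq S$, and $\nm{Dis}(S,S^-)$. All role inclusions and disjointness axioms are tacitly accompanied by their inverted forms. We write $\sqsubseteq^*$ for the reflexive and transitive closure of the inclusions between single roles.

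Split the abstract role names into \emph{rule role names}, which include $U$, and \emph{ontology role names}. An \emph{ontology role} is an ontology role name or its inverse.

\begin{definition}\label{def:kb}
Let $\dl{ALC}\subseteq\Lg\subseteq\dl{SROIQ}$. An \emph{$(\Lg+\DL)$-knowledge base} is the union of:
\begin{enumerate}
\item a $\DL$-knowledge base whose abstract role names are rule role names;
\item an $\Lg$-knowledge base over ontology roles, whose concepts may also contain, in any position, $\exists U.C$, $\forall U.C$, and ${\geq_n}P.t$, with $P$ and $t$ as in item~1;
\item a finite set of \emph{imports} $R\sqsubseteq S$, where $R$ is an abstract role term as in item~1 and $S$ is an ontology role such that no $S'$ with $S\sqsubseteq^*S'$ occurs in a disjointness axiom.
\end{enumerate}
Concept names, individuals, concrete roles, and data symbols are shared.
\end{definition}

The logic $\dl{SROIQ}+\DL$ contains both $\DL$ and $\dl{SROIQ}(\D)$. For $\Lg\subseteq\dl{SHOIQ}$ the condition on $S$ is vacuous. As an example, one may combine the non-regular chain
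$\mathit{parent}\ \mathit{sameGen}\ \mathit{parent}^-\sqsubseteq\mathit{sameGen}$
with the import $\mathit{parent}\sqsubseteq\mathit{hasParent}$ and the axiom
\[
\mathit{Person}\sqsubseteq{\geq_2}\mathit{hasParent}.\mathit{Person}\sqcap{\leq_2}\mathit{hasParent}.\top .
\]

\subsection{Results from the literature}

We use the infinite Ramsey theorem and the $\Delta$-system lemma. The latter says that an infinite sequence of sets of bounded finite size has an infinite subsequence in which any two terms have the same intersection. We also use the following facts.

\begin{itemize}
\item[(F1)] Regard each inclusion $S_1\dots S_n\sqsubseteq S$ as a production $S\to S_1\dots S_n$, and let $\Lambda(S)$ be the set of words derivable from $S$, including $S$. For the role inclusions of a $\dl{SROIQ}$-knowledge base, a nondeterministic finite automaton for $\Lambda(S)$ can be computed in exponential time \cite{HKS06,Kaz08}. For $\dl{SHOIQ}$ polynomial time suffices, since $\Lambda(S)$ consists of the roles $S'\sqsubseteq^*S$ and, for each transitive $S'\sqsubseteq^*S$, of the nonempty words over the subroles of $S'$.
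\item[(F2)] Satisfiability in finite sets of a system of linear constraints on the cardinalities of Boolean combinations of set variables is in NP, with numbers in binary \cite{KR07}.
\item[(F3)] A finite family of vectors in $[-1,1]^m$ with sum zero can be ordered so that all partial sums lie in $[-m,m]^m$ (the Steinitz lemma \cite{GS80}).
\item[(F4)] Put $\exp_1(n)=2^n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. For each language in N$k$EXPTIME there are a domino system, a polynomial $r(n)\geq n$, and a polynomial-time map from inputs $x$ of length $n$ to words $w$ of $n$ tiles, with the following property. For every $m\geq\exp_k(r(n))$, the input $x$ is in the language if and only if the $m\times m$ torus has a tiling whose first row begins with $w$ \cite[Theorem~6.1.2]{BGG97}. Moreover, it is undecidable whether a given domino system tiles $\mathbb N\times\mathbb N$ \cite{Ber66}.
\end{itemize}

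\section{ABox reasoning services for $\Lg+\DL$}

Following \cite{CNS17}, a \emph{higher order conjunctive query} $Q$ is a conjunction of atoms
\begin{gather*}
C(w),\quad R(w,w'),\quad P(w,u),\quad w=w',\quad u=u',\\
\nm c(w),\quad\nm r(w,w'),\quad\nm p(w,u)
\end{gather*}
and negations of such atoms. Here $w,w'$ are individuals or variables, $u,u'$ are constants or variables, and $\nm c,\nm r,\nm p$ are concept, abstract role, and concrete role variables. The terms $C$ and $R$ may come from either component. A substitution replaces variables by names or constants of the appropriate sort that occur in $Q$ or in the knowledge base $\KB$. A substitution $\sigma$ for exactly the variables of $Q$ is a \emph{solution} if some model of $\KB$ satisfies $Q\sigma$.

The \emph{HOCQA problem} asks for the set of solutions, called the \emph{answer set}. Its \emph{decision version} asks whether a given partial substitution extends to a solution. This includes both recognizing a solution and testing whether one exists. The queries $C(a)$, $C(v)$, $R(a,v)$, $\nm c(a)$, and $\nm r(a,a')$ give the checking and retrieval tasks of \cite{CNS17}.

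\begin{theorem}\label{thm:main}
If $\D$ is effective, then HOCQA is decidable for $\dl{SROIQ}+\DL$. If $\D$ is polynomial, or if data types are uninterpreted, then its decision version is
\begin{itemize}
\item[(i)] NP-complete for $\DL$;
\item[(ii)] NEXPTIME-complete for $\Lg+\DL$, if $\dl{ALC}\subseteq\Lg\subseteq\dl{SHOI}$;
\item[(iii)] N2EXPTIME-complete for $\Lg+\DL$, if $\dl{ALCIF}\subseteq\Lg\subseteq\dl{SHOIQ}$;
\item[(iv)] N3EXPTIME-complete for $\Lg+\DL$, if $\dl{SRIF}\subseteq\Lg\subseteq\dl{SROIQ}$.
\end{itemize}
The lower bounds hold for the empty query, without imports and without data.
\end{theorem}

For interpreted data types, effectiveness is necessary already for $\DL$. Indeed, if $t$ denotes a subset of $V$, then $\top\sqsubseteq{\leq_n}(T\sqcup\neg T).t$ is consistent exactly when $t$ has at most $n$ values. Hence a decision procedure computes all tables.

We prove the upper bounds in Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:low}. Every ground literal can be expressed by statements of the logic at hand. For instance, $e\neq e'$ is $e:\neg\{e'\}$, and $\neg S(a,a')$ is $a:\forall S.\neg A$ with $A\equiv\{a'\}$ and $A$ fresh. After guessing $\sigma$, it therefore remains to test consistency. We assume that at least one individual name occurs.

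A knowledge base is \emph{normal} if it has the form $\Un\cup\Da\cup\On\cup\Br$, where:
\begin{itemize}
\item[-] $\Un$ is a $\DL$-knowledge base over rule roles and $\Br$ is a set of imports, both without concrete roles and data symbols;
\item[-] $\Da$ consists of definitions $A\equiv{\geq_n}P.t$, where the concepts inside $P$ are names;
\item[-] $\On$ consists of axioms of the following forms, with $A,B$ concept names and $S,S'$ ontology roles:
\begin{gather*}
A\sqsubseteq{\geq_n}S.B,\quad A\sqsubseteq{\leq_n}S.B,\quad A\sqsubseteq\exists S.\mathit{Self},\quad A\sqsubseteq\neg\exists S.\mathit{Self},\\
S\sqsubseteq S',\quad\nm{Dis}(S,S').
\end{gather*}
\end{itemize}

\begin{lemma}\label{lem:nf}
An $(\Lg+\DL)$-knowledge base can be transformed into an equiconsistent normal one in exponential time, and in polynomial time if $\Lg\subseteq\dl{SHOIQ}$. If $\Lg\subseteq\dl{SHOI}$, then $\On$ contains only $\geq_1$-axioms, $\leq_0$-axioms, and role inclusions. For a $\DL$-knowledge base, $\On=\Br=\emptyset$.
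\end{lemma}

\begin{proof}
We first express every use of data by concepts ${\geq_n}P.t$. This is immediate for $\exists P.t$, $\forall P.t$, ${\leq_n}P.t$, and $(a,e):P$. Let $\top_\D$ be any term $t\sqcup\neg t$. The axioms $\nm{Fun}(P)$, $P\sqsubseteq P'$, and $\nm{Dis}(P,P')$ say, respectively, that the concepts
\[
{\geq_2}P.\top_\D,\qquad{\geq_1}(P\sqcap\neg P').\top_\D,\qquad{\geq_1}(P\sqcap P').\top_\D
\]
are empty. As $\Delta^\I\neq\emptyset$, the axiom $t\sqsubseteq t'$ says that ${\geq_1}(T\sqcup\neg T).(t\sqcap\neg t')$ is empty. The assertion $e:t$ is $\{e\}\sqsubseteq t$. Working from the inside out, we replace the concepts within concrete role terms, and the concepts ${\geq_n}P.t$, by fresh names defined in $\Un$ and $\Da$.

In the $\Lg$-component, rewrite assertions by means of nominals, and $\nm{Ref}$ and $\nm{Irref}$ by means of $\mathit{Self}$. Pass to negation normal form and name all subconcepts in the usual way. The resulting axioms for Boolean operators, nominals, and $\forall U$ go to $\Un$. An axiom $A\sqsubseteq\exists U.B$ becomes $A\sqsubseteq\exists S.B$ with $S$ fresh.

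Next we apply the standard elimination of role chains \cite{Kaz08}. For each axiom $A\sqsubseteq\forall S.B$, take the automaton for $\Lambda(S)$ from (F1), without empty moves, and a fresh name $X_z$ for each state $z$. Replace the axiom by $A\sqsubseteq X_z$ for initial $z$, by $X_z\sqsubseteq\forall S'.X_{z'}$ for transitions $(z,S',z')$, and by $X_z\sqsubseteq B$ for final $z$. Delete the role inclusions of the $\Lg$-component with a non-simple right-hand side, and keep all imports.

A model of the old axioms gives a model of the new ones: let $X_z$ contain the ends of the paths that start in $A$ and spell a word leading to $z$. Conversely, in a model of the new axioms, reinterpret each $S$ as the union of the compositions along the words of $\Lambda(S)$. Then all old role inclusions and all replaced axioms hold. Simple roles are unchanged and the others can only grow. The remaining axioms, including the imports, mention non-simple roles only positively, so they still hold.

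Finally, write $\exists$ as $\geq_1$, and write $\forall S.B$ as ${\leq_0}S.B'$ with $B'\equiv\neg B$ in $\Un$.\qed
\end{proof}

Fix a normal knowledge base of size $N$. From now on only its names are considered. A \emph{type} is a set of concept names, and $\tp(x)$ is the type of an element $x$. A type $\tau$ is \emph{feasible} over a data domain $\Delta_\D$ if an element of type $\tau$ can be given fillers in $\Delta_\D$, for all concrete role names, so that it satisfies $\Da$. This choice can be made for each element independently. Let $\Gamma$ consist of the data types and the data symbols in $\Da$, and let $b$ be $2$ plus the sum of the numbers in $\Da$. By a \emph{table} we now mean a $(\Gamma,b)$-table.

\begin{lemma}\label{lem:data}
Feasibility over $\Delta_\D$ depends only on the table of $\Delta_\D$. Given $\Da$, a table, and a type, it can be tested in NP.
\end{lemma}

\begin{proof}
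For a fixed type, each definition in $\Da$ requires $|E|\geq n$ or $|E|<n$, where $E$ is a Boolean combination of regions and filler sets. Suppose that the requirements are met in $\Delta_\D$. Mark $n$ members of $E$ for each requirement of the first kind, and all of $E$ for each of the second kind. Fewer than $b$ values are marked.

Let $\Delta'_\D$ have the same table. There is a region-preserving map $f:\Delta'_\D\to\Delta_\D$ under which each marked value has exactly one preimage. On a region with fewer than $b$ values, take a bijection. On any other region, choose one preimage for each marked value and send everything else to an unmarked value. Pulling the fillers back along $f$ replaces each $E$ by $f^{-1}(E)$, which meets the same requirement.

We may thus assume that each region has exactly the finite size shown in the table. Feasibility is then an instance of (F2), with set variables for the regions and the filler sets.\qed
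\end{proof}

\section{An algorithm for the HOCQA problem for $\Lg+\DL$}\label{sec:alg}

A normal knowledge base may have only infinite models. We describe models by finite objects called schemes. A scheme has an explicit finite part and finitely many patterns that may be copied indefinitely. The copying goes back to Ramsey \cite{Ram30}. The description of elements by stars, and the colouring used in Lemma~\ref{lem:small}, are adapted from Pratt-Hartmann \cite{PH05}.

\subsection{Schemes}

The terms in $\Un$ and $\Br$ are quantifier-free formulae with constants. Hence every axiom of $\Un$ is equivalent to a universal sentence with at most $q$ variables, for some $q$ with $3\leq q\leq2^{O(N)}$. In particular, $\Un$ is preserved in substructures that contain the named individuals. Moreover, $\Un$ can be checked in a finite structure in polynomial time: terms are evaluated bottom-up, chains by composing relations, and cardinality restrictions by counting.

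A \emph{label} is a set $\mu$ of ontology roles, and $\mu^-=\{S^-:S\in\mu\}$. A label is \emph{legal} if it is closed under the role inclusions of $\On$ and does not contain both roles of a disjointness axiom. A \emph{link} is a triple $\ell=(\tau,\mu,\tau')$ of two types and a legal label. Its reverse is $\ell^-=(\tau',\mu^-,\tau)$. Put
\[
\cnt(\tau,\tau')=\{S:\ \On\text{ contains some }A\sqsubseteq{\leq_n}S.B\text{ with }A\in\tau,\ B\in\tau'\}.
\]
The link $(\tau,\mu,\tau')$ is \emph{counted} if $\mu$ meets $\cnt(\tau,\tau')$. Let $s$ be $1$ plus the sum of the numbers in $\On$. Both $s$ and the number of links are at most $2^{O(N)}$.

A \emph{star} of type $\tau$ consists of a legal label $\nu=\nu^-$, called its \emph{loop}, and at most $s$ \emph{slots}, each carrying a link that starts with $\tau$. We require that every axiom of $\On$ with left-hand side in $\tau$ hold at an element of type $\tau$ that is related to itself by $\nu$ and has exactly one further neighbour for each slot, as described by the link of that slot.

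Given an interpretation of the names in $\Un$ and of the left-hand sides in $\Br$, put
\[
\beta(u,v)=\{S':\ (u,v)\text{ is in }R\text{ and }S\sqsubseteq^*S',\text{ for some import }R\sqsubseteq S\}.
\]
Then $\beta(v,u)=\beta(u,v)^-$. No role of $\beta(u,v)$ occurs in a disjointness axiom, and therefore
\begin{equation}\label{eq:legal}
\mu\cup\beta(u,v)\text{ is legal whenever }\mu\text{ is legal.}
\end{equation}

\begin{definition}
A \emph{scheme} consists of a finite set $F$, a set $G$ of links, the table of a data domain, an interpretation $\J$ of the concept names, rule roles, and individuals on the disjoint union $F\cup(G\times\{1,\dots,q\})$, and a star for each member of $F\cup G$. The star of $(g,i)$ is that of $g$. Each slot is declared to be \emph{anchored} at an element of $F$, or \emph{open}, or a \emph{parent slot}. The following must hold.
\begin{itemize}
\item[(S1)] $\J\models\Un$, and the individuals are interpreted in $F$. The type of each element of $\J$ is feasible and is the type of its star. The star of $g=(\tau,\mu,\tau')\in G$ has type $\tau'$.
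\item[(S2)] For $i<j$ and $i'<j'$, the map that fixes $F$ and sends each $(g,i)$ to $(g,i')$ and each $(g,j)$ to $(g,j')$ is an isomorphism between substructures of $\J$.
\item[(S3)] The anchors of the slots of $u\in F\cup G$ are pairwise distinct, differ from $u$, and have the types prescribed by the links. Open slots carry links in $G$. Elements of $F$ have no parent slot. Each $g\in G$ has at most one parent slot, which carries $g^-$, and it has one if $g^-$ is counted.
\item[(S4)] Let $x\in F$ have a slot with link $\ell$ anchored at $y$. Then either $y$ has a slot with link $\ell^-$ anchored at $x$, or $y$ has no slot anchored at $x$ and $\ell^-$ is not counted. The slot of $x$ is called \emph{mutual} in the first case and \emph{one-way} in the second.
\item[(S5)] If $g\in G$ has a slot with link $\ell$ anchored at $y$, then $\ell^-$ is not counted and $y$ has no open slot.
\item[(S6)] For each element $u$ of $\J$, the loop of $u$ contains $\beta(u,u)$. For $v\neq u$, the set $\beta(u,v)\cap\cnt(\tp(u),\tp(v))$ is contained in the label of the slot of $u$ anchored at $v$, and is empty if there is no such slot.
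\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sound}
If there is a scheme, then the knowledge base is consistent.
\end{lemma}

\begin{proof}
Extend $\J$ to a structure $\J^\omega$ on $F\cup(G\times\{1,2,\dots\})$ by making $F\cup(G\times\{i,j\})$ a copy of $F\cup(G\times\{1,2\})$ for all $i<j$. This is well defined, because (S2) and $q\geq3$ make all layers $F\cup(G\times\{i\})$ of $\J$ isomorphic. All relations are at most binary, so any $q$ layers together form a copy of $\J$. Hence $\J^\omega$ satisfies $\Un$ and (S6).

Start with $F$, and let each anchored slot be \emph{filled} by its anchor. Whenever an element $u$ has an open slot with link $g$, create a fresh \emph{child} of $u$ with the star of $g$. The child fills that slot, and $u$ fills the parent slot of the child, if there is one. Continue for all generations. Enumerate the created elements, and identify the $i$-th one with $(g,i)$, where $g$ is the link for which it was created. Interpret concept names, rule roles, and individuals by restricting $\J^\omega$. Then $\Un$ holds. As all types are feasible, the concrete roles can be chosen to satisfy $\Da$.

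By (S5), no child has a slot anchored at its creator. Together with (S3) and (S4), this gives three properties.
\begin{itemize}
\item[(a)] The slots of $u$ are filled by pairwise distinct elements other than $u$.
\item[(b)] If $u$ and $v$ fill slots of each other, the two links are reverse to each other.
\item[(c)] If $u$ fills a slot of $v$ with link $\ell$, and $v$ fills no slot of $u$, then $\ell^-$ is not counted.
\end{itemize}
For (b), either both elements lie in $F$ and (S4) applies, or one is a child of the other. For (c), use (S4) or (S5) if the slot is anchored, and (S3) if it is open. It cannot be a parent slot, since $v$ would then fill a slot of $u$.

For $u\neq v$, let $\mu(u,v)$ be the label of the slot of $u$ filled by $v$. If there is none, let it be the inverse of the label of the slot of $v$ filled by $u$. If there is none either, let it be empty. Relate $u$ to $v$ by the ontology roles in $\mu(u,v)\cup\beta(u,v)$, and relate $u$ to itself by its loop. By (b), this respects inverses. The role axioms of $\On$ hold by (\ref{eq:legal}). The imports hold by construction and by the condition on loops in (S6).

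Each element has the loop and all the neighbours required by its star. So the $\mathit{Self}$-axioms and, by (a), the $\geq_n$-axioms hold. By (c) and (S6), a role in $\cnt(\tp(u),\tp(v))$ relates $u$ to $v\neq u$ only if it belongs to the label of a slot of $u$ filled by $v$. So the $\leq_n$-axioms hold as well.\qed
\end{proof}

\begin{lemma}\label{lem:complete}
If the knowledge base is consistent, then there is a scheme.
\end{lemma}

\begin{proof}
Let $\I$ be a model, and let $\lk(x,y)$ be the link realized by distinct elements $x,y$. For each $x$, choose a set $\Nb(x)$ of at most $s$ other elements that contains every $y$ with $\lk(x,y)$ counted and, together with $x$, enough witnesses for the $\geq_n$-axioms at $x$. The loop of $x$ and one slot for each member of $\Nb(x)$ form a star. Call $(x,y)$ an \emph{arc} with target $y$ if $y\in\Nb(x)$.

Let $G$ be the set of links whose arcs have infinitely many targets. For $g\in G$, choose arcs $(x^g_i,y^g_i)$, $i\geq1$, with link $g$, with pairwise distinct targets and pairwise distinct sources. This is possible because each $\Nb(x)$ is finite. By the $\Delta$-system lemma we may assume that, for fixed $g$, any two of the sets
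\[
Z^g_i=\{x^g_i,y^g_i\}\cup\Nb(y^g_i)
\]
have the same intersection $H_g$. After discarding finitely many indices, we have $x^g_i,y^g_i\notin H_g$, and so $H_g\subseteq\Nb(y^g_i)$ for all $i$.

Let $F$ consist of the named individuals, the targets of all arcs whose links are not in $G$, all sets $H_g$, and all sets $\Nb(z)$ with $z\in H_g$. This set is finite. For fixed $g$, the \emph{petals} $Z^g_i\setminus H_g$ are pairwise disjoint, so a finite set meets only finitely many of them. By selecting petals for the members of $G$ in rotation, we may assume that all petals, for all $g$ and $i$, are pairwise disjoint and disjoint from $F$.

Colour each pair of indices $i<j$ by the concept names, rule roles, and ontology roles that hold on the tuple listing $F$, the elements $y^g_i$, and the elements $y^g_j$. There are finitely many colours. By Ramsey's theorem, we may assume that all pairs have the same colour. In particular, for $z\in F$ the link $\lk(z,y^g_i)$ does not depend on $i$. Since $\Nb(z)$ is finite,
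\begin{equation}\label{eq:unc}
\lk(z,y^g_i)\text{ is not counted, for all }z\in F.
\end{equation}

Let $\J$ be induced by $\I$ on $F$ and the elements $y^g_i$ with $i\leq q$, where $y^g_i$ is identified with $(g,i)$. Take the table of $\I$. Give each $x\in F$ its own star, and give $g$ the star of $y^g_1$. The slot of a neighbour $z$ is anchored at $z$ if $z\in F$. In the star of $g$, the slot of $x^g_1$, if present, is the parent slot. All other slots are open. Their links lie in $G$, because their targets lie outside $F$.

Conditions (S1)--(S4) follow directly from the construction. The anchors of $g$ are the members of $H_g$, so (S5) follows from (\ref{eq:unc}) and the definition of $F$.

For (S6), note that the roles of $\beta(u,v)$ hold between $u$ and $v$ in $\I$. As all $y^g_i$ have the loop of $y^g_1$, this settles the case $u=v$. Let $u\neq v$, and suppose that $\beta(u,v)$ meets $\cnt(\tp(u),\tp(v))$. Then $\lk(u,v)$ is counted, so $v\in\Nb(u)$. If $u\in F$, then $v\in F$ by (\ref{eq:unc}). If $u=y^g_i$, then $v\in H_g$, because the petal of $u$ contains no other element of $\J$; moreover, $\lk(u,v)=\lk(y^g_1,v)$. In both cases, $u$ has a slot with link $\lk(u,v)$ anchored at $v$.\qed
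\end{proof}

It remains to bound $F$. We shrink it by deleting elements, which preserves $\Un$, and then repair the ontology roles. The use of the Steinitz lemma to bound zero-sum families is familiar from integer programming \cite{EW18}.

\begin{lemma}\label{lem:small}
If there is a scheme, then there is one with $|F|\leq2^{2^{O(N)}}$.
\end{lemma}

\begin{proof}
For $x\in F$, let $\Nb(x)$ now denote the set of anchors of $x$, and extend this notation to sets. Let $\Pi_0\subseteq F$ consist of the named individuals, the anchors of all $g\in G$, and $s$ elements of each type (all of them, if $F$ has fewer). Put $\Pi_1=\Pi_0\cup\Nb(\Pi_0)$ and $\Pi_2=\Pi_1\cup\Nb(\Pi_1)$. Then $|\Pi_2|\leq2^{O(N)}$.

Join each $z\in F$ to all other members of $\Nb(z)\cup\Nb(\Nb(z))$. Every nonempty subgraph of this graph has a vertex of degree at most $2(s+s^2)$. So the graph has a proper colouring with $2(s+s^2)+1$ colours. If $x$ has a mutual slot anchored at $z$, then $\Nb(x)\subseteq\Nb(\Nb(z))$. Hence:
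\begin{itemize}
\item[$(*)$] if $x$ has a mutual slot anchored at $z$, then neither $x$ nor any other anchor of $x$ has the colour of $z$.
\end{itemize}
For colours $c<c'$ and a link $\ell$, consider the pairs $(x,z)$ with colours $c,c'$ such that $x$ has a mutual slot with link $\ell$ anchored at $z$. By $(*)$, they form a matching. Let $m\leq2^{O(N)}$ be the number of triples $(c,c',\ell)$. Assign to $x\in F$ a vector in $\{-1,0,1\}^m$, whose entry for a triple is $1$ if $x$ is a left end in that matching, $-1$ if it is a right end, and $0$ otherwise.

These vectors sum to zero. Partition $F$ into minimal nonempty subsets with sum zero, and order each part as in (F3). Its nonempty partial sums are pairwise distinct by minimality, so the part has at most $(2m+1)^m$ elements. Let $F'$ be the union of the parts that meet $\Pi_2$. Then
\[
|F'|\leq|\Pi_2|\,(2m+1)^m\leq2^{2^{O(N)}} .
\]
Delete $F\setminus F'$, and call a remaining slot \emph{loose} if its anchor was deleted. The members of $G$ and of $\Pi_1$ have no loose slots. We re-anchor the loose slots, without changing their links.

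Consider mutual slots first. As the vectors of $F'$ sum to zero, each matching has equally many surviving left ends and surviving right ends that lost their partners. Pair them off, and anchor the loose slots of each new pair at each other. Each new anchor has the colour of the lost one. By $(*)$, neither member of a new pair was an anchor of the other, and the anchors of each element remain distinct.

Now treat the loose one-way slots one at a time. Let $x$ have such a slot. Its lost anchor was not in $\Pi_0$, so $\Pi_0$ contains $s$ elements of the required type. At most $s-1$ of them are anchors of other slots of $x$. Anchor the slot at another one, say $y$. Since $x\notin\Pi_1$, we have $x\neq y$ and $x\notin\Nb(y)$. The slots of $y$ never change, so the new slot is one-way.

To finish checking (S4), take an old one-way slot of $x$ anchored at $y\in F'$. We must see that $y$ has acquired no slot anchored at $x$. It has no new mutual one, because the members of a new pair were not anchors of each other. A new one-way slot would require $x\in\Pi_0$, but then $y\in\Pi_1$ had no loose slots.

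Conditions (S1)--(S3) and (S5) are preserved. So is (S6), since every slot whose anchor survived is unchanged.\qed
\end{proof}

\subsection{The procedure and its complexity}

The decision version of HOCQA is solved by the following nondeterministic procedure.
\begin{enumerate}
\item Guess an extension $\sigma$ of the given substitution, and add $Q\sigma$ to $\KB$.
\item Compute a normal form by Lemma~\ref{lem:nf}. Let $N$ be its size.
\item Compute the table of $V$. Guess $\min(|\Delta_\D\setminus V|,b)$, and add the region $\Delta_\D\setminus V$ if it is nonempty.
\item Guess a scheme with this table within the bound of Lemma~\ref{lem:small}, together with certificates for the feasibility of its types.
\item Accept if the stars, the certificates, and (S1)--(S6) are verified.
\end{enumerate}

\begin{proof}[of the upper bounds in Theorem~\ref{thm:main}]
The procedure is correct by Lemmas~\ref{lem:nf}--\ref{lem:small}. If $\D$ is effective, it has finitely many computations and all of them terminate. This proves decidability.

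Let $\D$ be polynomial. Steps 3--5 take time $2^{2^{O(N)}}$. By Lemma~\ref{lem:nf}, $N$ is polynomial in the input for $\dl{SHOIQ}$ and exponential for $\dl{SROIQ}$. This proves (iii) and (iv). For (i) and (ii), we replace the scheme by a small model.

In case (i), $\On=\Br=\emptyset$. A model remains a model when its abstract domain is restricted to the named individuals. We guess an interpretation on at most $N$ elements, check $\Un$ in polynomial time, and certify the feasibility of each realized type by Lemma~\ref{lem:data}.

In case (ii), let $\I$ be a model. Let $\Delta'$ consist of the named individuals and one element of each realized type, and let $\rho:\Delta^\I\to\Delta'$ preserve types and fix $\Delta'$. Restrict everything except the ontology roles to $\Delta'$, and interpret each $S$ as $\{(\rho(x),\rho(y)):(x,y)\in S^\I\}$. This preserves role inclusions, $\geq_1$-axioms, and $\leq_0$-axioms. It preserves the imports because $\rho$ fixes $\Delta'$. Hence it suffices to guess and check an interpretation with $2^{O(N)}$ elements.

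If data types are uninterpreted, we guess the whole table in step~3. We check that the data types are nonempty and disjoint, that facets and constants lie in their data types, and that each constant occupies one region, of size~$1$. The table has size $2^{O(N)}$, which suffices for (ii)--(iv). In case (i), the original axioms are universal in the data variables too. So $\Delta_\D$ can be restricted to the values of the constants in the input and one value of each data type, and the table has polynomial size.\qed
\end{proof}

\begin{corollary}
Let $\D$ be polynomial, or let data types be uninterpreted. The answer set of a query with respect to any $\DL$-knowledge base can be listed with polynomial delay using an NP oracle. It can therefore be computed in single-exponential time and polynomial working space.
\end{corollary}

\begin{proof}
Search the tree of partial substitutions depth-first, entering a node only if the oracle says that it extends to a solution.\qed
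\end{proof}

\begin{corollary}
Under the same hypotheses on $\D$, decidability and the bounds (ii)--(iv) of Theorem~\ref{thm:main} persist if knowledge bases may also contain arbitrary universal first-order sentences, with equality, over concept names, rule role names, and individuals.
\end{corollary}

\begin{proof}
Put these sentences in $\Un$. The constructions use only that $\Un$ is universal with at most $q$ variables. Checking the new sentences in a structure with $M$ elements takes time $(M+1)^{O(N)}$, which stays within each bound.\qed
\end{proof}

\section{Lower bounds and undecidability}\label{sec:low}

NP-hardness in (i) is immediate, since $a:C$ expresses propositional satisfiability. For the other bounds we divide the work between the components. The $\Lg$-component only forces certain sets to be large. The $\DL$-component bounds the same sets from above, in such a way that attaining the bounds forces a complete grid.

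Fix $p\geq1$, and put $h=2^p-1$ and $m_i=2^{2^i}$, so that $m_{i+1}=m_i^2$. The components share only the concept names $W,L_0,\dots,L_{p-1}$. For $i\leq h$, let $W_i$ be the conjunction of $W$ with the literals saying that the bits $L_j$ encode $i$.

\subsection{Grids from cardinalities}

There is a role term $\nm{Down}$ of size polynomial in $p$ that denotes $\bigcup_{i<h}W_{i+1}\times W_i$. It is the union, over $j<p$, of the intersection of
\[
(W\sqcap L_j\sqcap\neg L_{j-1}\sqcap\dots\sqcap\neg L_0)\times(W\sqcap\neg L_j\sqcap L_{j-1}\sqcap\dots\sqcap L_0)
\]
with all terms $(L_l\times L_l)\sqcup(\neg L_l\times\neg L_l)$ for $j<l<p$. Consider the following axioms, for $\alpha\in\{0,1\}$:
\begin{gather}
W_0\equiv\{a_0\}\sqcup\{a_1\},\quad a_0:\nm{First},\quad a_1:\nm{Last},\quad(a_0,a_1):\nm{Next};\label{ax:base}\\[3pt]
\begin{gathered}
\nm{Down}_{|\nm{First}}\sqsubseteq\nm{Pr}_\alpha\sqcup\nm{Cut}_\alpha,\quad
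\nm{Cut}_\alpha\,\nm{Next}\sqsubseteq\nm{Pr}_\alpha\sqcup\nm{Cut}_\alpha,\\
\exists\nm{Cut}_\alpha.\nm{Last}\sqsubseteq\bot;
\end{gathered}\label{ax:cut}\\[3pt]
\nm{Pr}_\alpha\,\nm{Pr}_\alpha^-\sqsubseteq\nm{Eq}_\alpha,\quad\nm{Eq}_0\sqcap\nm{Eq}_1\sqsubseteq id(\top);\label{ax:inj}\\[3pt]
\begin{gathered}
\exists\nm{Pr}_\alpha.\nm{First}\sqsubseteq\nm{First}_\alpha,\quad\nm{First}_0\sqcap\nm{First}_1\sqsubseteq\nm{First},\\
\exists\nm{Pr}_\alpha.\nm{Last}\sqsubseteq\nm{Last}_\alpha,\quad\nm{Last}_0\sqcap\nm{Last}_1\sqsubseteq\nm{Last},\\
\nm{Pr}_\alpha\,\nm{Next}\,\nm{Pr}_\alpha^-\sqsubseteq\nm{Next}_\alpha,\quad\nm{Eq}_0\sqcap\nm{Next}_1\sqsubseteq\nm{Next},\\
\nm{Next}_0\sqcap(\nm{Last}_1\times\nm{First}_1)\sqsubseteq\nm{Next}.
\end{gathered}\label{ax:lex}
\end{gather}
Define the role terms
\begin{align*}
\nm{Hor}&=\nm{Eq}_0\sqcap(\nm{Next}_1\sqcup(\nm{Last}_1\times\nm{First}_1)),\\
\nm{Ver}&=\nm{Eq}_1\sqcap(\nm{Next}_0\sqcup(\nm{Last}_0\times\nm{First}_0)).
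\end{align*}
Given a domino system and a word $w=w_0\dots w_{n-1}$ of tiles with $1\leq n\leq m_{h-1}$, add:
\begin{itemize}
\item[-] $W_h\sqsubseteq\bigsqcup_\delta\nm{Tile}_\delta$, where $\delta$ ranges over the tiles;
\item[-] $\nm{Tile}_\delta\sqsubseteq\forall\nm{Hor}.\neg\nm{Tile}_{\delta'}$ for each horizontally incompatible pair $(\delta,\delta')$, and likewise for $\nm{Ver}$;
\item[-] $W_h\sqcap\nm{First}\sqsubseteq I_0$, $I_j\sqsubseteq\forall\nm{Hor}.I_{j+1}$ for $j<n-1$, and $I_j\sqsubseteq\nm{Tile}_{w_j}$ for $j<n$.
\end{itemize}
Call the resulting $\DL$-knowledge base $\Un_{p,w}$. Its size is polynomial in $p$ and $n$.

\begin{lemma}\label{lem:grid}
If $\Un_{p,w}$ has a model with $|W_i|\geq m_i$ for all $i\leq h$, then the torus of side $m_{h-1}$ has a tiling beginning with $w$. If there is such a tiling, then every interpretation of $W,L_0,\dots,L_{p-1}$ with $|W_i|=m_i$ for all $i\leq h$ expands to a model of $\Un_{p,w}$.
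\end{lemma}

\begin{proof}
Take a model as in the first claim. We show by induction that $W_i$ has exactly $m_i$ elements, and that they can be listed so that the first is in $\nm{First}$, the last is in $\nm{Last}$, and consecutive ones are related by $\nm{Next}$. For $i=0$, this follows from (\ref{ax:base}) and $|W_0|\geq2$.

Assume it for $i<h$, and let $x\in W_{i+1}$. If $x$ had no $\nm{Pr}_\alpha$-successor in $W_i$, the first two axioms of (\ref{ax:cut}) would relate $x$ by $\nm{Cut}_\alpha$ to each member of the list in turn. This contradicts the third. So we can choose a $\nm{Pr}_\alpha$-successor $\pi_\alpha(x)\in W_i$. By (\ref{ax:inj}), the map $(\pi_0,\pi_1):W_{i+1}\to W_i\times W_i$ is injective. Since $|W_{i+1}|\geq m_i^2$, it is bijective. By (\ref{ax:lex}), the lexicographic listing of $W_{i+1}$ has the required properties.

Thus $W_h$ is identified with the torus of side $m_{h-1}$, with $\pi_0$ giving the row and $\pi_1$ the column. The roles $\nm{Hor}$ and $\nm{Ver}$ contain its two successor relations. Choose for each cell a tile whose concept contains it, taking $w_j$ at the cell $(0,j)$. The remaining axioms make this possible and make the result a tiling.

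For the second claim, identify each $W_i$ with a copy of $\{0,\dots,m_i-1\}$. Give $a_0$, $a_1$, $\nm{First}$, $\nm{Last}$, and $\nm{Next}$ their natural meanings. Write $x\in W_{i+1}$ as $\pi_0(x)m_i+\pi_1(x)$, with $\pi_0(x),\pi_1(x)\in W_i$. Let $\nm{Pr}_\alpha$ be the graph of $\pi_\alpha$, and let $\nm{Cut}_\alpha$ relate $x$ to all $y\in W_i$ with $y<\pi_\alpha(x)$. Give $\nm{Eq}_\alpha$, $\nm{Next}_\alpha$, $\nm{First}_\alpha$, and $\nm{Last}_\alpha$ the least extensions allowed by their axioms. Then $\nm{Eq}_\alpha$ and $\nm{Next}_\alpha$ relate only elements of the same $W_i$, and (\ref{ax:base})--(\ref{ax:lex}) hold. On $W_h$, the roles $\nm{Hor}$ and $\nm{Ver}$ are exactly the successor relations of the torus. Interpret the tile concepts by the tiling, and $I_j$ by the cell $(0,j)$.\qed
\end{proof}

\subsection{Forcing the cardinalities}

The third construction below uses Kazakov's method of counting with regular role chains \cite{Kaz08}.

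\begin{lemma}\label{lem:force}
There are knowledge bases $\On^1_p$ in $\dl{ALC}$, $\On^2_p$ in $\dl{ALCIF}$, and $\On^3_p$ in $\dl{SRIF}$, computable in time polynomial in $2^{2^p}$, $2^p$, and $p$, respectively, with the following property. Every model satisfies $|W_i|\geq m_i$ for all $i\leq h$, and some model satisfies $|W_i|=m_i$ for all $i\leq h$.
\end{lemma}

\begin{proof}
Let $\On^1_p$ consist of $o:D_0$ and, for $j<2^h$, $i\leq h$, and $\alpha\in\{0,1\}$,
\[
D_j\sqsubseteq\exists S.(D_{j+1}\sqcap X_j^\alpha),\quad X_j^\alpha\sqsubseteq\forall S.X_j^\alpha,\quad X_j^0\sqcap X_j^1\sqsubseteq\bot,\quad D_{2^i}\sqsubseteq W_i .
\]
Different sequences of $j$ choices of $\alpha$ lead from $o$ to different members of $D_j$. So $|D_j|\geq2^j$. The full binary tree of height $2^h$, with $W_i$ its level $2^i$, attains equality.

For $\On^3_p$, let $\nm{Start}$ and $\nm{End}$ say that the bits $L_j$ are all false and all true, respectively, and let $\oplus$ be exclusive or. Write $\nm{copy}(E,C,S',A)$ for the two axioms $E\sqcap C\sqsubseteq\forall S'.A$ and $E\sqcap\neg C\sqsubseteq\forall S'.\neg A$. With $S_0=S$ and $j<p$, take:
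\begin{gather}
S_jS_j\sqsubseteq S_{j+1},\quad\nm{copy}(\top,\ L_j\oplus(L_0\sqcap\dots\sqcap L_{j-1}),\ S,\ L_j);\label{ax:pos}\\
o:\nm{Start}\sqcap Z,\quad Z\sqsubseteq\neg Y,\quad Z\sqcap\neg\nm{End}\sqsubseteq\forall S.Z;\label{ax:zero}\\
\nm{Start}\sqsubseteq K,\quad\nm{copy}(\neg\nm{End},K\sqcap Y,S,K),\quad\nm{copy}(\top,Y\oplus K,S_p,Y);\label{ax:inc}\\
\neg\nm{End}\sqsubseteq\exists S.\top,\quad\nm{End}\sqcap\neg(K\sqcap Y)\sqsubseteq\exists S.X\sqcap\exists S.\neg X,\quad\nm{Fun}(S^-);\label{ax:tree}\\
\begin{gathered}
\nm{Start}\sqsubseteq M,\quad M\sqcap\neg Y\sqsubseteq\forall S.M,\\
\nm{End}\sqsubseteq M',\quad\exists S.(M'\sqcap\neg Y)\sqsubseteq M',\quad Y\sqcap M\sqcap M'\sqsubseteq W.
\end{gathered}\label{ax:mark}
\end{gather}
The intended model is a tree with nodes $(\eta,i)$, where $\eta$ is a binary word with $|\eta|<2^{h+1}$ and $0\leq i\leq h$. Its root is $o=(\epsilon,0)$. The role $S$ leads from $(\eta,i)$ to $(\eta,i+1)$, and from $(\eta,h)$ to $(\eta0,0)$ and $(\eta1,0)$ when these exist. The role $S_j$ is the $2^j$-th power of $S$. At $(\eta,i)$:
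\begin{itemize}
\item[-] the bits $L_j$ encode $i$, and $Y$ is bit $i$ of the number $|\eta|$;
\item[-] the carry $K$ says that all lower bits of $|\eta|$ are $1$;
\item[-] $M$ and $M'$ say that all lower, respectively all higher, bits of $|\eta|$ are $0$;
\item[-] $Z$ says that $\eta$ is empty, $X$ that $\eta$ ends in $1$, and $W$ that $|\eta|=2^i$.
\end{itemize}
All axioms hold, and $|W_i|=2^{2^i}$.

Now take any model. By induction on depth, we construct an $S$-preserving map $f$ from this tree to the model. It sends the root to $o$, preserves the truth values of $L_j$, $Y$, and $K$, and preserves that of $X$ at the nodes $(\eta,0)$ with $\eta\neq\epsilon$. The required successors exist by (\ref{ax:tree}). The bits $L_j$ are correct by (\ref{ax:pos}), and $K$ is correct by (\ref{ax:inc}). The bit $Y$ is correct by (\ref{ax:zero}) if $\eta=\epsilon$. Otherwise it is correct by (\ref{ax:inc}), because $(\eta\alpha,i)$ lies exactly $2^p$ steps below $(\eta,i)$, so that their images are related by $S_p$.

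By (\ref{ax:mark}), $f(\eta,i)\in W_i$ whenever $|\eta|=2^i$. Suppose that $f(\eta,i)=f(\eta',i)$ with $|\eta|=|\eta'|$. By $\nm{Fun}(S^-)$, the ancestors of the two nodes have equal images at every depth. The values of $X$ then give $\eta=\eta'$. Hence $|W_i|\geq m_i$.

Finally, $\On^2_p$ is obtained from $\On^3_p$ by deleting the role chains and replacing $\forall S_p$ with $2^p$ nested restrictions $\forall S$. The same proof applies.\qed
\end{proof}

\begin{proof}[of the lower bounds (ii)--(iv) in Theorem~\ref{thm:main}]
Let $k\in\{1,2,3\}$, and apply (F4) to a language in N$k$EXPTIME and an input of length $n\geq1$. Take the least $p\geq1$ with
\[
m_{h-1}=2^{2^{2^p-2}}\geq\exp_k(r(n)).
\]
For $k=1,2,3$, respectively, the number $2^{2^p}$, $2^p$, or $p$ is polynomially bounded in $n$. Thus $\Un_{p,w}\cup\On^k_p$ can be computed in polynomial time. By Lemmas~\ref{lem:grid} and~\ref{lem:force}, it is consistent if and only if the input belongs to the language.\qed
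\end{proof}

\subsection{The restrictions on roles}

The restrictions in Definition~\ref{def:kb} cannot be removed. The proof uses the classical encoding of a grid by pairs of elements of a path (see \cite{BGG97}).

\begin{theorem}\label{thm:und}
Let $R$ be a rule role name and let $S,S'$ be ontology role names. Consistency, and hence HOCQA, is undecidable for $\DL$-knowledge bases extended with any one of the following fixed sets of axioms:
\begin{itemize}
\item[(a)] $\top\sqsubseteq\exists R.\top$;
\item[(b)] $\top\sqsubseteq\exists S.\top$ and $S\sqsubseteq R$;
\item[(c)] $\top\sqsubseteq\exists S.\top$, $\nm{Dis}(S,S')$, and $\neg R\sqsubseteq S'$.
\end{itemize}
\end{theorem}

\begin{proof}
Given a domino system, use a rule role $R_\delta$ for each tile. Take the axiom $U\sqsubseteq\bigsqcup_\delta R_\delta$, the axioms $R^-R_\delta\sqsubseteq\neg R_{\delta'}$ for horizontally incompatible $(\delta,\delta')$, and the axioms $R_\delta R\sqsubseteq\neg R_{\delta'}$ for vertically incompatible $(\delta,\delta')$.

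Each of (a)--(c) forces an infinite $R$-path $x_0,x_1,\dots$, possibly with repetitions. Placing at $(i,j)$ any tile $\delta$ with $(x_i,x_j)$ in $R_\delta$ gives a tiling of $\mathbb N\times\mathbb N$. Conversely, a tiling gives a model on $\mathbb N$ in which $R$ and $S$ are the successor relation and $S'$ is its complement. The claim follows from (F4).\qed
\end{proof}

\section{Conclusions and future work}

For effective data type maps, we have extended the decidability of HOCQA from $\DL$ to a logic that also contains $\dl{SROIQ}(\D)$. Its two families of abstract roles are connected by one-directional inclusions that avoid disjointness axioms. For polynomial or uninterpreted data types, the decision problem is NP-complete for the original logic and N3EXPTIME-complete for the full extension.

The procedure is designed to establish worst-case bounds. A practical version would construct schemes incrementally, perhaps by coupling the KE-tableaux of \cite{CNS17,CNS18} with a calculus for $\dl{SROIQ}$. We leave open the data complexity of the extended logic, and the treatment of keys on concrete roles, which would break the independence of fillers used with Lemma~\ref{lem:data}.

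\end{document}
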